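# A nearly linear round lower bound for distributed OPF with polynomial-time solvers, assuming that SAT is not subexponential

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed solvers for non-convex optimal power flow (OPF) work well on networks of moderate size, and it has been suggested that large networks with many loops need central coordination. This paper proves a worst-case version of that suggestion. Assume that, for some $\gamma>0$, Boolean satisfiability has no randomized algorithm with running time $2^{O(n^\gamma)}$. Then, for every $\varepsilon>0$, no distributed algorithm with polynomial-time local processing can guarantee the Karush–Kuhn–Tucker (KKT) conditions at all $N$ buses, to a fixed constant tolerance, within $N^{1-\varepsilon}$ communication rounds. Messages may have any length, and the topology may be known in advance. The instances have bounded degree, bounded data, resistive lines, tight angle limits, and convex quadratic costs, some of which are decreasing. They are solved in linear time by a central unit, and in polylogarithmically many rounds if local computation is unlimited. The planar members of the family are solved in $O(\log N)$ rounds with polynomial-time processing. The proof builds a network whose only stationary point carries an encoded satisfying assignment from one end to the other.

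**Keywords:** Distributed processing; Local potential problems; Lower bounds; Optimal power flow; Probabilistically checkable proofs; Smart grid

## Introduction

Decentralized operation of a power grid requires that each controller find its own set point by talking to its neighbors. Erseghe [1] showed that this can be done directly on the non-convex OPF problem, by alternating regional solves with increasing penalties. He limited his claims to networks of moderate size. For larger networks with many loops and stronger non-convexities, he stated that additional, quasi-centralized coordination is required, and left the matter open.

Later work has taken both routes. Guo, Hug, and Tonguz [2] applied the method to large systems by choosing the partition carefully. Sun and Sun [3] proved convergence of a two-level variant, and Lin et al. [4] recently proved convergence of the fixed-penalty alternating direction method under a regularity condition. The constants in these guarantees depend on the instance, and so on its size. Engelmann et al. [5] reduce the number of iterations by using a central coordinator. None of this tells whether the coordinator is *necessary*.

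Known hardness results do not tell either. AC feasibility is strongly NP-hard [6], but this affects a central solver as much as a distributed one. The lower bounds of Sun and Hong [7] concern agents that must agree on one common vector, whereas a bus is coupled only to its neighbors. For local couplings, the strongest evidence points the other way. Balliu et al. [8] proved that on bounded-degree graphs every discrete local potential problem can be brought to a local optimum in polylogarithmically many rounds, whatever the diameter. Their model does not charge for local computation.

In this paper we show that charging for it changes the answer from polylogarithmic to nearly linear. Accuracy is measured bus by bus, in the infinity norm, as [1] does for the primal gap. For one family of OPF instances with bounded degree and bounded data, we obtain the following picture.

| Processing | Network | Cost of a KKT point |
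|---|---|---|
| Central | any | $O(N)$ operations |
| Distributed, unlimited computation | any | polylogarithmic rounds |
| Distributed, polynomial time | planar | $O(\log N)$ rounds |
| Distributed, polynomial time | any | $O(N)$ rounds, but not $N^{1-\varepsilon}$ |

The lower bound in the last row is the contribution of the paper. It holds at constant tolerance, under the hardness assumption stated in the abstract. It covers every choice of penalties, partition, relaxation, and polynomial-time solver. It also shows, under the same assumption, that the theorem of [8] has no counterpart with polynomial-time nodes. The upper bounds adapt known ideas and are included to locate the source of the difficulty.

The plan is to give the solution of a hard search problem to one end of a long network, and to make stationarity reproduce it at the other end. The far end must then wait for the solution or compute it. Aldema Tshuva and Oshman [9] used a witness placed far away in this manner to separate classes of distributed decision problems. The obstacle here is that a coupling term pulls equally on its two ends. With bounded coefficients, a signal normally fades, or is stopped by a wrong pattern that holds itself in place.

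We overcome this with a code for which the correct pattern gains a constant amount per variable by spreading, while no wrong pattern, large or small, can support itself. Its ingredients come from probabilistically checkable proofs: tensor encodings [10], the low-degree test of Arora and Sudan [11], and degree reduction by expanders as in Moshkovitz and Raz [12].

We first define the model and reduce a box-constrained quadratic problem to OPF. We then state and prove the lower bound, and finally give the upper bounds.

## The OPF problem

### Standard formulation

Bus $i$ has voltage $V_i=v_ie^{\mathrm j\theta_i}$ and injects the power $P_i+\mathrm jQ_i=V_i\sum_lY_{il}^*V_l^*$. We consider

$$
\begin{aligned}
\min\ & C(v,\theta)=\sum_i f_i(P_i)\\
\text{s.t. }& \underline V_i\le v_i\le \overline V_i,\quad \underline P_i\le P_i\le\overline P_i,\quad \underline Q_i\le Q_i\le \overline Q_i,\\
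&|\theta_i-\theta_l|\le\alpha\quad\text{for every line } il .
\end{aligned}\tag{1}
$$

This is the problem of [1] with angle limits on the lines. We regard it as a problem in $(v,\theta)$.

A point is *$\delta$-KKT* if it violates no constraint by more than $\delta$, and the gradient of the Lagrangian has infinity norm at most $\delta$ for some nonnegative multipliers. These multipliers must vanish on every constraint whose slack exceeds $\delta$.

### Model of distributed processing

There is one processor at each of the $N$ nodes of a graph. Every node knows the whole graph in advance, together with its own numerical data and those of its incident edges. In one *round*, it may send any message to each neighbor. Random bits may be used and may be shared. Finally each node outputs its own variables, as rational numbers.

An algorithm *finds* a point with a given property if the joint output has that property with probability at least $2/3$. It is *efficient* if the total computing time of each node is polynomial in $N$.

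An iteration of a region-based method, with regions of diameter at most $\rho$, takes $O(\rho+1)$ rounds. The model therefore includes the methods of [1–3], when they are run for polynomially many iterations with polynomial-time regional solvers.

### Reference optimization problem

Let $\mathcal Q(\Delta)$ be the class of problems

$$
\min_{a\in[0,1]^N}\ \Phi(a)=\sum_k h_ka_k+\sum_{kl}J_{kl}a_ka_l ,\tag{2}
$$

where the second sum runs over the edges of a graph of maximum degree at most $\Delta$. The coefficients are integers with $|h_k|\le\Delta$ and $1\le J_{kl}\le\Delta$.

A point $a$ is *$\delta$-stationary* if, for every $k$,

$$
a_k>\delta\ \Rightarrow\ \partial_k\Phi(a)\le\delta,\qquad a_k<1-\delta\ \Rightarrow\ \partial_k\Phi(a)\ge-\delta .\tag{3}
$$

This says that the projected gradient step has infinity norm at most $\delta$.

We associate with $\Phi$ an instance $\mathrm{OPF}(\Phi,\alpha)$ of (1). Put $\kappa=1/20$. Node $k$ gives two buses:

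- a bus $k$ with $1\le v_k\le1+\kappa$ and cost $f_k(P)=-P$;
- a bus $k'$ with $v_{k'}=1$ and cost $f_{k'}(P)=\big(1+\tfrac12\sum_lJ_{kl}\big)P^2-(1+\kappa h_k)P$.

All lines are resistive. Line $kk'$ has conductance $1$, and each edge $kl$ gives a line of conductance $J_{kl}/2$. The power limits are $\pm10(\Delta^2+1)$, so their slack exceeds $1$ whenever all magnitudes lie in $[0,2]$. All costs are convex, and the flat voltage profile is feasible.

**Lemma 1. (Reduction to OPF)** *For every $\Delta$ and $\delta\in(0,1/2)$ there is a rational $\alpha>0$ such that the following hold for all $\Phi\in\mathcal Q(\Delta)$.*

1. *If $(v,\theta)$ is an $\alpha$-KKT point of $\mathrm{OPF}(\Phi,\alpha)$, then the numbers $a_k=(v_k-1)/\kappa$, clipped to $[0,1]$, form a $\delta$-stationary point of $\Phi$.*
2. *If $a$ is $0$-stationary, then $v_k=1+\kappa a_k$, $v_{k'}=1$, $\theta=0$ is an exact KKT point.*

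**Proof.** With conductances $g_{il}$ we have $P_i=\sum_lg_{il}\big(v_i^2-v_iv_l\cos(\theta_i-\theta_l)\big)$. At equal angles, with $v_k=1+\kappa a_k$ and $v_{k'}=1$, this gives $P_{k'}=-\kappa a_k$ and

$$
\sum_kP_k=\frac{\kappa^2}{2}\sum_{kl}J_{kl}(a_k-a_l)^2+\sum_k(\kappa a_k+\kappa^2a_k^2).
$$

Substitution in the costs yields $C=\kappa^2\Phi(a)$. The derivatives of $C$ with respect to the angles vanish at equal angles, and both limits on $v_{k'}$ are active. This proves point 2.

At an $\alpha$-KKT point, the line angles are at most $2\alpha$ in absolute value, and the magnitudes violate their limits by at most $\alpha$. The derivative $\partial C/\partial v_k$ is a smooth function of boundedly many magnitudes and line angles, with bounded coefficients. Hence

$$
|\partial C/\partial v_k-\kappa\,\partial_k\Phi(a)|\le K\alpha,
$$

where $K$ depends only on $\Delta$. Choose $\alpha\le\kappa\delta/(K+1)$.

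The power limits have zero multipliers, and the angle limits do not involve $v_k$. If $a_k>\delta$, the lower limit on $v_k$ also has zero multiplier. Then $\partial C/\partial v_k\le\alpha$, and so $\partial_k\Phi(a)\le\delta$. The other implication in (3) is symmetric. $\square$

## The lower bound

### Statement

**Assumption 1.** *For some $\gamma>0$, no bounded-error randomized algorithm decides the satisfiability of Boolean formulas of length $n$ in time $2^{O(n^\gamma)}$.*

The randomized exponential time hypothesis implies this assumption.

**Theorem 1. (Nearly linear round complexity)** *Under Assumption 1 there are constants $\Delta$, $\delta>0$, and $\alpha>0$, depending only on $\gamma$, such that the following hold for every $\varepsilon\in(0,1)$.*

1. *No efficient algorithm finds a $\delta$-stationary point of every $\Phi\in\mathcal Q(\Delta)$ within $N^{1-\varepsilon}$ rounds.*
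2. *No efficient algorithm finds an $\alpha$-KKT point of every $\mathrm{OPF}(\Phi,\alpha)$, $\Phi\in\mathcal Q(\Delta)$, within $N^{1-\varepsilon}$ rounds, where $N$ is the number of buses.*

*Both statements remain true if success is required only when $\Phi$ has a unique stationary point.*

The proof uses three published results.

**Isolation of solutions** (Valiant and Vazirani [13]). There is a randomized polynomial-time map from formulas to formulas with the following property. An unsatisfiable formula remains unsatisfiable. A satisfiable formula of length $n$ becomes one with exactly one satisfying assignment, with probability $\Omega(1/n)$.

**Low-degree test** (Arora and Sudan [11]; see also [14]). The *line agreement* of $f:\mathbb F_q^m\to\mathbb F_q$ is the average, over all lines, of the largest fraction of the line on which $f$ coincides with a univariate polynomial of degree at most $d$. For every $d$ and $\epsilon_0>0$ there are $\epsilon_1>0$ and $q_0$ such that the following holds for all primes $q\ge q_0$ and all $m\ge2$. If $f$ has line agreement at least $\epsilon_0$, then it coincides with some polynomial of total degree at most $d$ on at least a fraction $\epsilon_1$ of $\mathbb F_q^m$.

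**Expanders** (take lazy powers of the graphs in [15, Lemma 2.1]). There is a constant $\Delta_0$ such that, for every $M$, one can construct in polynomial time a $\Delta_0$-regular multigraph $X_M$ on $M$ vertices whose normalized adjacency matrix has second singular value at most $1/64$. In particular, the fraction of its directed edges that go from a set of density $\mu_1$ to a set of density $\mu_2$ is at most

$$
\mu_1\mu_2+\tfrac1{64}\sqrt{\mu_1\mu_2}.\tag{4}
$$

We also use the Schwartz–Zippel bound: a nonzero polynomial of degree $d$ vanishes on at most a fraction $d/q$ of its domain.

Fix an integer $d\ge2$, to be chosen at the end. Put $\epsilon_0=2^{-13}$, take $\epsilon_1$ from the low-degree test, and put $K_0=\lceil4/\epsilon_1\rceil$. Then fix a prime $q$ that is sufficiently large in terms of these numbers, and write $\mathbb F=\mathbb F_q$. Below, *constant* means depending only on $d$.

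### Encoding a formula by a polynomial

Write a formula as a circuit of NAND gates. Introduce an unknown $u_i\in\mathbb F$ for each input and each gate, and one more unknown $u_o$, which is required to equal $1$. Impose

- $u_i^2-u_iu_o=0$ for each input;
- $u_ku_o-u_o^2+u_iu_j=0$ for each gate $k$ with inputs $i,j$;
- $u_ku_o-u_o^2=0$ for the output gate.

Pad with unknowns that are forced to zero by $u_iu_o=0$. We may then index unknowns and equations by $I=\{1,\dots,r\}^d$, where $r$ is the $d$-th root of their original number, rounded up. The system takes the form

$$
u_o=1,\qquad \sum_{i,j\in I}c_{ijl}u_iu_j=0\quad(l\in I).\tag{5}
$$

Its solutions correspond bijectively to the satisfying assignments. At least one coefficient $c_{ijl}$ equals $1$.

Put $m=dr^5$, and view $y\in\mathbb F^m$ as a $d$-tuple of arrays $y_k\in\mathbb F^{r\times r\times r\times r\times r}$. For $u\in\mathbb F^I$, $x\in(\mathbb F^r)^d$, and $\zeta\in(\mathbb F^{r\times r\times r})^d$, define the $d$-linear forms

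$$
U_u(x)=\sum_iu_i\prod_{k=1}^dx_k[i_k],\qquad \Gamma(\zeta)=\sum_{i,j,l}c_{ijl}\prod_{k=1}^d\zeta_k[i_k,j_k,l_k],
$$

$$
T_u(y)=\sum_{i',j',i,j,l}u_{i'}u_{j'}c_{ijl}\prod_{k=1}^dy_k[i'_k,j'_k,i_k,j_k,l_k].
$$

Write $[x,x',\zeta]$ for the point of $\mathbb F^m$ with blocks $x_k\otimes x'_k\otimes\zeta_k$. For $z\in(\mathbb F^r)^d$, let $Z(z)$ be the point whose $k$-th block has entry $z_k[l]$ at each position $(i,j,i,j,l)$, and zero elsewhere. Then

$$
T_u[x,x',\zeta]=U_u(x)U_u(x')\Gamma(\zeta),\qquad T_u(Z(z))=\sum_l\Big(\sum_{i,j}c_{ijl}u_iu_j\Big)\prod_kz_k[l_k].\tag{6}
$$

Let $e_i$ be the tuple of unit vectors for which $U_u(e_i)=u_i$, and fix $\zeta^0$ with $\Gamma(\zeta^0)=1$.

A *seed* is a tuple $s=(y,y',x,x',\zeta,z)$. A polynomial $T$ on $\mathbb F^m$ *passes at $s$* if

$$
\begin{aligned}
&T(y_1,\dots,y_k+y_k',\dots,y_d)=T(y)+T(y_1,\dots,y_k',\dots,y_d)\quad(k=1,\dots,d),\\
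&T[x,x',\zeta]=T[x,e_o,\zeta^0]\;T[x',e_o,\zeta^0]\;\Gamma(\zeta),\\
&T[e_o,e_o,\zeta^0]=1,\qquad T(Z(z))=0 .
\end{aligned}\tag{7}
$$

These conditions read $T$ at $t=2d+6$ points, which we call $p_1(s),\dots,p_t(s)$.

**Lemma 2. (Encoding)** *If $u$ solves (5), then $T_u$ passes at every seed, and $u_i=T_u[e_i,e_o,\zeta^0]$. Any polynomial of degree at most $d$ that is not of this form passes on at most a fraction $3d/q$ of the seeds.*

**Proof.** The first statement follows from (6).

Suppose that $T$ has degree at most $d$ and passes at every seed. Since $q$ is prime, the first line of (7) makes $T$ linear in each block. Hence $T[x,e_o,\zeta^0]=U_u(x)$ for some $u$. By the second line, $T$ and $T_u$ coincide on tuples of product tensors. Product tensors span each block, so $T=T_u$. The third line and (6) show that $u$ solves (5).

Every other $T$ therefore violates one of the equations (7) at some seed. That equation is polynomial in $s$, of degree at most $3d$, and the Schwartz–Zippel bound applies. $\square$

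### A labeling problem with an isolated solution

We first define a bipartite multigraph $H_0$. On one side are the *points* of $\mathbb F^m$, whose labels are elements of $\mathbb F$. On the other side are the *tests* $\ell=(s,b,b')$, where $s$ is a seed and $b,b'\in\mathbb F^m$. Each test defines a linear map

$$
\pi_\ell(\xi)=\sum_{i=1}^t\xi_ip_i(s)+\xi_{t+1}b+\xi_{t+2}b',\qquad \xi\in\mathbb F^{t+2}.
$$

A label of $\ell$ is a polynomial $g$ of degree at most $d$ on $\mathbb F^{t+2}$ whose values at the first $t$ unit vectors satisfy (7), when substituted for $T(p_1(s)),\dots,T(p_t(s))$.

For every $\xi$ with $\xi_{t+1}\neq0$, an edge joins $\ell$ to the point $\pi_\ell(\xi)$. The edge is *satisfied* by the labels $g$ and $\beta$ if $g(\xi)=\beta$. Because $b\mapsto\pi_\ell(\xi)$ is a bijection, all points have the same degree $M$.

This degree is large, so we reduce it. Number the edges at each point $y$ from $1$ to $M$, and replace $y$ by $M$ copies, each with label set $\mathbb F$. Replace the $i$-th edge at $y$ by $\Delta_0$ edges with the same test and the same $\xi$. These lead to the copies of $y$ that are neighbors of $i$ in $X_M$. Call the resulting multigraph $H$.

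Each side of $H$ is regular. All degrees and all label sets have constant size. The graph has $2^{O(r^5)}$ vertices and can be built from (5) in time $2^{O(r^5)}$.

Suppose now that (5) has exactly one solution $u$, and write $T^*=T_u$. The *correct* label of a test $\ell$ is $T^*\circ\pi_\ell$, and the correct label of a copy of $y$ is $T^*(y)$. The correct labels satisfy all edges. Every other label is called *wrong*.

**Lemma 3. (Wrong labels have little support)** *Suppose that (5) has exactly one solution.*

1. *A wrong label at a vertex of $H$, together with the correct labels of its neighbors, satisfies at most a fraction $1/32$ of the edges at that vertex.*
2. *Suppose that at most a fraction $\mu$ of each side of $H$ is labeled, and that every labeled copy of a point has a wrong label. Then at most a fraction $\mu/16$ of the edges of $H$ is satisfied.*

An edge with an unlabeled end counts as unsatisfied. It is essential that the bound in point 2 is proportional to $\mu$, however small $\mu$ is.

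**Proof.** A wrong label at a point satisfies no edge with a correct test label. Two distinct polynomials of degree at most $d$ coincide on at most a fraction $d/(q-1)\le1/32$ of the vectors $\xi$ with $\xi_{t+1}\ne0$. This proves point 1.

For point 2, let $g_\ell$ denote the given labels of the tests. We establish two bounds in $H_0$ and then transfer them to $H$.

*Step 1: an absolute bound.* Let $f$ be a partial function on $\mathbb F^m$ that never equals $T^*$. We claim that $f$ and the $g_\ell$ satisfy at most a fraction $2\epsilon_0=2^{-12}$ of the edges of $H_0$.

List all polynomials of degree at most $d$ that coincide with $f$ on at least a fraction $\epsilon_1/2$ of $\mathbb F^m$. The list has fewer than $K_0$ members. Otherwise inclusion–exclusion would give

$$
1\ge K_0\epsilon_1/2-\binom{K_0}{2}\frac dq,
$$

which is false for large $q$.

Let $T$ be on the list. Then $T\ne T^*$. By Lemma 2, $T\circ\pi_\ell$ is a label of $\ell$ for at most a fraction $3d/q$ of the tests. At every other labeled test, $g_\ell\neq T\circ\pi_\ell$. Hence the satisfied edges that end at a point where $f=T$ form a fraction at most $4d/(q-1)$ of all edges.

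Define a total function $f'$ as follows. It equals $f$ at the points where $f$ is defined and differs from every listed polynomial. Elsewhere it equals the $(d+1)$-th power of the first coordinate. Any polynomial of degree at most $d$ coincides with $f'$ on a fraction less than

$$
\epsilon_1/2+(d+1)/q\le\epsilon_1 .
$$

By the low-degree test, the line agreement of $f'$ is less than $\epsilon_0$.

Fix $s$ and $\xi_1,\dots,\xi_{t+1}$, with $\xi_{t+1}\ne0$, and let $\xi_{t+2}$ vary. For random $b,b'$, the point $\pi_\ell(\xi)$ runs over a uniformly random line, unless $b'=0$. Along this line $g_\ell$ is a polynomial of degree at most $d$. So $f'$ and the $g_\ell$ satisfy at most a fraction $\epsilon_0+q^{-m}$ of the edges.

Altogether, the fraction satisfied by $f$ is at most

$$
\epsilon_0+q^{-m}+4dK_0/(q-1)\le2\epsilon_0 .
$$

*Step 2: a bound for small sets.* Let $S$ be a set of tests of density at most $\mu$, and let $\nu:\mathbb F^m\to[0,1]$ have mean $\bar\nu\le\mu$. Write $\nu_\ell$ for the average of $\nu$ over the edges at $\ell$.

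Choose two independent edge parameters $\xi,\xi'$. With probability $1-1/q$, their pairs of last two coordinates are linearly independent. In that case $\pi_\ell(\xi)$ and $\pi_\ell(\xi')$ are independent uniform points when $\ell$ is random. In the remaining case each of them is still uniform. Therefore

$$
\mathbb E_\ell(\nu_\ell-\bar\nu)^2\le\operatorname{Var}(\nu)/q\le\mu/q .
$$

By Cauchy–Schwarz, and because $q\ge2^{12}$,

$$
\mathbb E_\ell\big[1_S(\ell)\,\nu_\ell\big]\le\mu^2+\mu/64 .\tag{8}
$$

*Step 3: transfer to $H$.* For a point $y$ and $\beta\in\mathbb F$, let $\mu_1(y,\beta)$ be the fraction of the $H_0$-edges at $y$ whose test is labeled and gives the value $\beta$. Let $\mu_2(y,\beta)$ be the fraction of the copies of $y$ that have label $\beta$. By (4) and Cauchy–Schwarz, the satisfied fraction in $H$ is at most

$$
E+\frac1{64}\,\mathbb E_y\sum_\beta\sqrt{\mu_1\mu_2}\ \le\ E+\frac{\mu}{64},\qquad E=\mathbb E_y\sum_\beta\mu_1\mu_2 .
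$$

Now $E$ is the expected satisfied fraction in $H_0$ when each point takes the label, if any, of a random one of its copies. Step 1 gives $E\le2^{-12}$. Step 2, with $S$ the labeled tests and $\nu=\sum_\beta\mu_2$, gives $E\le\mu^2+\mu/64$.

Use the first bound if $\mu\ge1/64$, and the second otherwise. In both cases $E\le\mu/32$. The total is at most $3\mu/64\le\mu/16$. $\square$

### A network that carries the solution

Let $D$ be an even positive integer. Form layers $0,1,\dots,D$. Each even layer is a copy of the point side of $H$, and each odd layer is a copy of the test side. Consecutive layers are joined by the edges of $H$.

For each vertex $\omega$ of each layer, and each label $\sigma$ of $\omega$, introduce a variable $a_{\omega\sigma}\in[0,1]$. Let $\deg\omega$ be the degree of $\omega$ in $H$. Define

$$
\Phi(a)=\sum_{\omega,\sigma}h_{\omega\sigma}a_{\omega\sigma}+8\sum_\omega\deg\omega\sum_{\{\sigma,\tau\},\,\sigma\ne\tau}a_{\omega\sigma}a_{\omega\tau}-2\sum_{\omega\omega'}\ \sum_{(\sigma,\tau)}a_{\omega\sigma}a_{\omega'\tau}.\tag{9}
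$$

The last sum runs over the edges $\omega\omega'$ between consecutive layers, and over the pairs of labels that satisfy the edge.

In layers $1,\dots,D$, put $h_{\omega\sigma}=\deg\omega$. For layer $0$, let $K_1$ be a constant integer that exceeds the total absolute coupling of every variable by at least $1$. We use two instances:

- In $\Phi_0$, all linear coefficients in layer $0$ equal $K_1$.
- In $\Phi_u$, defined when (5) has a unique solution $u$, the coefficients of the correct labels in layer $0$ are changed to $-K_1$.

The instance $\Phi_0$ can be constructed without knowing $u$.

Replacing $a$ by $1-a$ in the odd layers makes all couplings positive and preserves (3). After this substitution, and up to an additive constant, both instances belong to $\mathcal Q(\Delta)$ for a constant $\Delta$. They still differ only in the linear coefficients of layer $0$. We continue to work in the variables of (9), and put

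$$
\delta=\frac1{8(\Delta^2+1)} .
$$

**Lemma 4. (Propagation)** *Suppose that (5) has exactly one solution $u$. In every $\delta$-stationary point of $\Phi_u$, and in every layer, the variables of correct labels are at least $1-\delta$, and those of wrong labels are at most $\delta$. The exact stationary point is unique.*

**Proof.** Move every coordinate that lies within $\delta$ of $0$ or $1$ to that bound, and call the result $a$. Each partial derivative changes by at most $\Delta^2\delta$. By (3), a positive coordinate now has derivative at most $1/8$, and a coordinate below $1$ has derivative at least $-1/8$. These two properties are all that we use, and they hold for an exact stationary point without rounding.

By the choice of $K_1$, layer $0$ has value $1$ on correct labels and $0$ on wrong ones.

For a vertex $\omega$ in another layer, define the *support* of $\sigma$ as

$$
A_{\omega\sigma}=\frac1{\deg\omega}\sum_{\omega\omega'}\ \sum_{\tau:\,(\sigma,\tau)\text{ satisfies }\omega\omega'}a_{\omega'\tau},
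$$

where the edges to both adjacent layers are included. Then

$$
\partial_{\omega\sigma}\Phi_u=2\deg\omega\,\Big(\tfrac12+4\sum_{\tau\ne\sigma}a_{\omega\tau}-A_{\omega\sigma}\Big).
$$

Consequently

$$
a_{\omega\sigma}>0\ \Rightarrow\ A_{\omega\sigma}\ge\tfrac7{16}+4\sum_{\tau\ne\sigma}a_{\omega\tau},\tag{10}
$$

$$
a_{\omega\sigma}<1\ \Rightarrow\ A_{\omega\sigma}\le\tfrac9{16}+4\sum_{\tau\ne\sigma}a_{\omega\tau}.\tag{11}
$$

*Step 1: each vertex has total mass at most 2.* Let $B=\max_\omega\sum_\sigma a_{\omega\sigma}$. Every support is at most $2B$. If $B>1$, the maximum is attained outside layer $0$. Applying (10) to a positive coordinate of a maximizing vertex gives $4(B-1)\le2B$. Hence $B\le2$.

*Step 2: wrong labels have zero mass.* Let $W_j$ be the set of vertices in layer $j$ that give positive mass to some wrong label. Let $\mu$ be the largest density of any $W_j$ in its layer. Suppose that $\mu>0$, and fix a layer $j$ attaining it. Then $j\geq1$.

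For each $\omega\in W_j$, choose a wrong label $\sigma_\omega$ of positive mass. By (10), its support is at least $7/16$. By point 1 of Lemma 3, the correct labels in the two adjacent layers contribute at most $1/16$ in total. Thus at least $3/8$ comes from wrong labels.

Take one adjacent layer. Give each of its vertices $\omega'$ the wrong label $\tau$ with probability $a_{\omega'\tau}/2$, and leave it unlabeled with the remaining probability. Step 1 makes this possible. Together with the labels $\sigma_\omega$, every outcome meets the conditions in point 2 of Lemma 3. So the expected fraction of satisfied edges is at most $\mu/16$.

By regularity, twice this expectation equals the support that the labels $\sigma_\omega$ receive from wrong labels in that layer, summed over $W_j$ and divided by the size of layer $j$. There are at most two adjacent layers. Hence

$$
\tfrac38\mu\le2\cdot2\cdot\tfrac{\mu}{16}=\tfrac14\mu ,
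$$

which is a contradiction.

*Step 3: correct labels have mass 1.* This holds in layer $0$. If it holds in layer $j-1$, every correct label in layer $j$ has support at least $1$. By Step 2, the sum in (11) is zero for that label. So (11) forces its variable to equal $1$.

Undoing the rounding proves the first claim. A minimizer of $\Phi_u$ exists and is stationary, and the argument has determined every stationary point. This proves uniqueness. $\square$

### Proof of Theorem 1

Apply the Valiant–Vazirani map to a formula of length $n$, and form the system (5). Before padding it has $O(n^{c_0})$ unknowns, for an absolute constant $c_0$. Choose $d\ge5c_0/\gamma$, so that $r^5=O(n^\gamma)$. This fixes $\Delta$ and $\delta$. Take $\alpha$ from Lemma 1.

We prove that no efficient algorithm finds $\delta$-stationary points in $2N^{1-\varepsilon}$ rounds. This gives point 1. It also gives point 2 by Lemma 1, since node $k$ can simulate both buses $k$ and $k'$.

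Suppose that such an algorithm exists. Let $w=2^{O(n^\gamma)}$ bound the number of variables in a layer, and let $D$ be the least even integer with $D\ge(8w)^{1/\varepsilon}$. The network has $N\le2Dw=2^{O(n^\gamma)}$ nodes, and

$$
2N^{1-\varepsilon}\le4wD^{1-\varepsilon}\le D/2 .
$$

Construct $\Phi_0$, and simulate the algorithm on it at all nodes, enforcing its time and round bounds. This takes time polynomial in $N$. For each $i\in I$, look at a copy of the point $[e_i,e_o,\zeta^0]$ in layer $D$, and let $\hat u_i$ be a label with the largest output there. Accept if $\hat u$ solves (5).

An unsatisfiable formula is never accepted.

Suppose that (5) has a unique solution $u$. The instances $\Phi_0$ and $\Phi_u$ have the same graph, and their data differ only in layer $0$. That layer is at distance at least $D$ from layer $D$, while the algorithm runs for at most $D/2$ rounds. For each choice of random bits, the outputs in layer $D$ are therefore the same on both instances.

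With probability at least $2/3$, the output on $\Phi_u$ is $\delta$-stationary. In that event Lemmas 4 and 2 give $\hat u=u$.

A satisfiable formula is thus accepted with probability $\Omega(1/n)$. Repeating $O(n)$ times decides satisfiability with bounded error in time $2^{O(n^\gamma)}$, contrary to Assumption 1. Correctness of the algorithm was used only on $\Phi_u$, which has a unique stationary point. $\square$

## Achievable performance

We now show that Theorem 1 is nearly tight. We also show that the difficulty disappears with central processing, with exact solvers, or with a planar network. The use of increasing thresholds in the proof is due to Balliu et al. [8], who obtain polylogarithmic rounds without prior knowledge of the graph.

**Theorem 2. (Upper bounds)** *Fix $\Delta$. For every $\Phi\in\mathcal Q(\Delta)$, an exact stationary point, and hence an exact KKT point of $\mathrm{OPF}(\Phi,\alpha)$, can be found deterministically in each of the following ways.*

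1. *By a central unit in $O(N)$ operations, or by an efficient distributed algorithm in $O(N)$ rounds.*
2. *In $O(\log^4N)$ rounds, if the nodes can solve binary quadratic minimization exactly. This algorithm is efficient if $\mathrm P=\mathrm{NP}$.*
3. *By an efficient algorithm in $O(\log N)$ rounds, if the graph is planar.*

**Proof.** We work on $\{0,1\}^N$. Since $\Phi$ is affine in each variable, a binary point is stationary if no single flip lowers $\Phi$.

An improving flip lowers $\Phi$ by at least $1$, and the range of $\Phi$ has length $O(N)$. A central unit keeps a queue of improving flips. In the distributed version, a node flips if it has the smallest index among the improving nodes in its closed neighborhood. This proves point 1.

For points 2 and 3, partition the nodes into classes $B_1,\dots,B_\chi$, and put

$$
\rho=\big\lceil(1+(\chi+1)\Delta^2)\ln N\big\rceil .
$$

We require each class to be a union of clusters at mutual distance greater than $2\rho+1$. Such partitions can be computed in polynomial time from the graph, with the following parameters:

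- in any graph, $\chi=O(\log N)$ and cluster diameter $O(\rho\log N)$, by decomposing a power of the graph as in [16];
- in a planar graph, $\chi=3$ and cluster diameter $O(\rho)$ [17, Corollary 1.10 and Section 1.8].

Diameters are measured in the whole graph.

Write $a\oplus S$ for $a$ with the set $S$ flipped. Start from $a=0$. At stage $j=1,\dots,\chi$, flip a set $S\subseteq B_1\cup\dots\cup B_j$ that minimizes

$$
\Phi(a\oplus S)+\frac{j}{\chi+1}|S| .\tag{12}
$$

By the triangle inequality, flipping any further set $R\subseteq B_1\cup\dots\cup B_j$ then lowers $\Phi$ by at most $j|R|/(\chi+1)$. After the last stage, a single flip gains less than $1$. By integrality the point is stationary.

It remains to show that (12) is a local problem. Let $S$ be a minimizer, and let $R\subseteq S\setminus B_j$. Optimality of $S$ and the outcome of the previous stage give

$$
\Phi(a\oplus S)-\Phi(a\oplus(S\setminus R))\le-\frac{j|R|}{\chi+1},\qquad \Phi(a\oplus R)-\Phi(a)\ge-\frac{(j-1)|R|}{\chi+1}.
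$$

The two left sides differ by at most $\Delta$ times the number of edges between $R$ and $S\setminus R$. Hence at least $|R|/((\chi+1)\Delta^2)$ nodes of $S\setminus R$ are adjacent to $R$.

Apply this to the intersections of $S$ with growing balls around any node of $S$. Their sizes grow by a factor of at least $1+1/((\chi+1)\Delta^2)$ per step, until the ball meets $B_j$. Thus $S$ lies within distance $\rho$ of $B_j$.

Problem (12) therefore splits into independent problems on the $\rho$-neighborhoods of the clusters of $B_j$. One node in each cluster collects the data, solves its problem, and returns the result. Multiplying the number of stages by the cluster diameter gives the stated round counts.

In a planar graph, each of these problems lies in a ball of radius $O(\log N)$. Such a ball has treewidth $O(\log N)$, and dynamic programming solves the problem in polynomial time, as in Baker [18]. $\square$

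Point 2 shows that Theorem 1 needs some unproved hypothesis, because its conclusion implies $\mathrm P\ne\mathrm{NP}$.

## Conclusions

Assuming that satisfiability has no subexponential randomized algorithm, we proved that efficient distributed methods cannot reach a constant KKT tolerance at every bus in $N^{1-\varepsilon}$ rounds on all bounded-degree networks. Plain local descent is therefore nearly optimal, in the worst case, on the family considered. The obstruction is present even when a feasible point is known and the underlying quadratic problem has a single stationary point. A central unit solves the same instances in linear time.

This gives a precise form to the expectation in [1] that heavily meshed, strongly non-convex networks need quasi-centralized coordination. On the hard instances, an efficient method must move information across almost the whole length of the network. Loops alone are not the cause, since the planar instances of the family are solved in logarithmically many rounds.

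The result has clear limits. The instances are constructed for the proof, and their degree bound and inverse tolerance are very large constants. They use negative marginal prices and tight angle limits, so the theorem does not cover the loss minimization tested in [1]. Assumption 1 is also stronger than $\mathrm P\neq\mathrm{NP}$. Extending the bound to increasing generation costs, and weakening the assumption to $\mathrm{NP}\not\subseteq\mathrm{BPP}$, remain open.
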